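\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\sm}{\mathsf{m}}

\begin{document}

\title{An entropy criterion for the CLT for segmented functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real, stationary, ergodic and purely non-deterministic process with finite variance is cut into curves of length $\tau$. We study their discrete Fourier transform at a prescribed frequency $\theta$, removing the average of each curve when $\theta=0$. If the distribution of the variance over the octaves of the spectrum has finite Shannon entropy, then the CLT holds in $L^2[0,1]$ for almost every $\tau$. If the entropy is infinite, then there is a purely non-deterministic Gaussian process with the same variance in every octave for which the CLT at $\theta$ fails for every $\tau$.
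\end{abstract}

\section{Introduction}

Many functional time series come from a single long record $(\xi(s)\colon s\in\mathbb{R})$. One chooses a segment length $\tau>0$ and regards the pieces
$$
X_t(u)=\xi(\tau(t+u)),\qquad u\in[0,1],\quad t\in\mathbb{Z},
$$
as elements of $H=L^2[0,1]$. Frequency domain inference then rests on the discrete Fourier transform
$$
S_n=S_n(\theta,\tau)=\sum_{t=0}^{n-1}X_te^{-\ii t\theta}.
$$

For real sequences, \citet{pw} proved that the normalized transform is asymptotically Gaussian for almost every $\theta$, assuming only that the sequence is stationary, ergodic, square integrable and purely non-deterministic. \citet{ch} established this in Hilbert spaces. Related results for $K$-systems and for random measures are due to \citet{cc} and \citet{bj}. These almost everywhere theorems need no rate of dependence, but they give no information about a frequency chosen in advance. For such a frequency, functional CLTs are available under cumulant conditions \citep{pt} or projective conditions \citep[Theorem~2]{ch}.

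Often the frequency is dictated by the problem and it is the segment length that varies. In \emph{epoch folding}, for instance, one searches for a periodic signal of unknown shape by averaging the segments belonging to a trial period $\tau$; see \citet{le}. Here $\theta=0$. So we ask whether the exceptional null set can be moved from the frequency to the segment length: \emph{given $\theta$, does the CLT in $H$ hold for almost every $\tau$?} Fubini's theorem does not decide this, since a line $\{\theta=\text{const}\}$ is a null set in the $(\theta,\tau)$-plane.

We work under the continuous time form of the hypothesis of \citet{ch}. Let $\mathcal{G}_s=\sigma(\xi(r)\colon r\le s)$ and $\mathcal{G}_{-\infty}=\bigcap_s\mathcal{G}_s$.

\begin{Assumption}\label{ass}
The process $\xi$ is real, measurable, strictly stationary and ergodic, $0<E\xi(0)^2<\infty$, and $E[\xi(0)|\mathcal{G}_{-\infty}]=0$ a.s.
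\end{Assumption}

At $\theta=0$ we remove the average of each curve, as is done in epoch folding. Then, for almost every $\tau$, Assumption~\ref{ass} yields a Gaussian candidate for the limit in $H$ and the convergence of all Fourier coefficients. Nevertheless the answer to the question is negative, because tightness can fail. We determine exactly which distributions of the variance over the octaves $2^j\le|\lambda|<2^{j+1}$ of the spectrum rule out such a failure: those with finite Shannon entropy. This is a very mild restriction on the roughness of $\xi$, and it requires no rate of dependence.

Sufficiency is contained in Theorem~\ref{main}. The converse, Theorem~\ref{main2}, takes most of the work. Both are stated in Section~\ref{se:main}. Section~\ref{se:examples} gives a simple test for the entropy condition and applies the results to epoch folding and to discretely sampled processes. The proofs are in Section~\ref{se:proofs}.

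\section{Main results}\label{se:main}

We realize the process as $\xi(s)=\xi(0)\circ\varphi_s$, where $(\varphi_s)$ is an ergodic measurable flow on a standard probability space, for example the shift on $L^2_{\mathrm{loc}}(\mathbb{R})$. The space $H$ is complex. The letters $c,C$ denote positive absolute constants which may change from line to line.

We use the following classical facts. A non-zero, mean square continuous stationary process is called linearly regular if the closed linear spans of its pasts intersect in $\{0\}$. By Krein's theorem \citep[Chapter~III]{ro} this holds if and only if it has a spectral density $f$, so that $E\xi(s)\xi(0)=\int e^{\ii s\lambda}f(\lambda)d\lambda$, and
\begin{equation}\label{krein}
\int_{\mathbb{R}}\frac{\log f(\lambda)}{1+\lambda^2}\,d\lambda>-\infty.
\end{equation}
A process which is adapted to $(\mathcal{G}_s)$ and orthogonal to $L^2(\mathcal{G}_{-\infty})$ is linearly regular. Thus Assumption~\ref{ass} implies \eqref{krein}. Conversely, a centered stationary Gaussian process with \eqref{krein} satisfies Assumption~\ref{ass}: conditional expectations of $\xi(0)$ are linear projections, and a spectral measure without atoms gives ergodicity \citep{ma}.

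Since $\xi$ is real, it suffices to consider $\theta\in[0,\pi]$. Put
$$
c_k=\theta+2\pi k,\qquad e_k(u)=e^{\ii c_ku},\qquad \sigma_k^2=\frac{2\pi}{\tau}f\Big(\frac{c_k}{\tau}\Big),\qquad k\in\mathbb{Z}.
$$
The $e_k$ form an orthonormal basis of $H$. Let $\mathbb{K}=\{k\colon c_k\neq0\}$ and let $S_n^\circ$ be the projection of $S_n$ onto the closed span of $(e_k\colon k\in\mathbb{K})$. That is,
$$
S_n^\circ=S_n\quad\text{if }\theta\ne0,\qquad S_n^\circ=S_n-\int_0^1S_n(u)du\quad\text{if }\theta=0.
$$
The term removed at $\theta=0$ equals $\tau^{-1}\int_0^{n\tau}\xi(s)ds$. Under long memory it can be of larger order than $\sqrt n$ for every $\tau$, so its removal cannot be avoided.

Let $N_k$, $k\in\mathbb{K}$, be circularly symmetric complex normal variables with $E|N_k|^2=1$. They are independent, except that $N_l=\overline{N_k}$ when $c_l=-c_k$, which occurs only for $\theta\in\{0,\pi\}$. If $\sum_{k\in\mathbb{K}}\sigma_k^2<\infty$, set
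$$
Z=Z(\theta,\tau)=\sum_{k\in\mathbb{K}}\sigma_kN_ke_k,
$$
and let $\Delta_n(\tau)$ be the bounded Lipschitz distance between the laws of $S_n^\circ/\sqrt n$ and $Z$ on $H$. Finally, define the \emph{octave variances}
$$
a_j=\int_{O_j}f(\lambda)d\lambda,\qquad O_j=\{\lambda\colon 2^j\le|\lambda|<2^{j+1}\},\qquad j\ge0.
$$
They are summable, and positive by \eqref{krein}.

\begin{Assumption}\label{ass2}
$\sum_{j\ge0}a_j\log^+(1/a_j)<\infty$.
\end{Assumption}

\begin{Theorem}\label{main}
Let $\xi$ satisfy Assumption~\ref{ass} and fix $\theta\in[0,\pi]$.
\begin{description}
\item[(I)] For almost every $\tau>0$ we have $\sum_{k\in\mathbb{K}}\sigma_k^2<\infty$, and any finitely many of the coefficients $\langle S_n^\circ,e_k\rangle/\sqrt n$ converge jointly in distribution to those of $Z$.
\item[(II)] $\Delta_n\to0$ in Lebesgue measure on every bounded interval.
\item[(III)] If Assumption~\ref{ass2} holds as well, then for almost every $\tau>0$
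$$
\frac{1}{\sqrt n}S_n^\circ\stackrel{d}{\longrightarrow}Z\quad\text{in }H,\qquad\text{and}\qquad\frac1nE\|S_n^\circ\|^2\to\sum_{k\in\mathbb{K}}\sigma_k^2.
$$
\end{description}
\end{Theorem}

In view of {\bf (I)} and {\bf (II)}, Assumption~\ref{ass2} might appear to be an artifact of the proof. In fact no weaker condition on the octave variances will do.

\begin{Theorem}\label{main2}
Let $\xi$ satisfy Assumption~\ref{ass} but not Assumption~\ref{ass2}, and fix $\theta\in[0,\pi]$. Then there is a Gaussian process $\tilde\xi$ which satisfies Assumption~\ref{ass}, has the same octave variances as $\xi$, and whose transform $\tilde S_n^\circ$ has the following property. For \emph{every} $\tau>0$,
$$
\sup_n\frac1nE\|\tilde S_n^\circ(\theta,\tau)\|^2=\infty,
$$
and $\|\tilde S_n^\circ(\theta,\tau)\|/\sqrt n$ is not bounded in probability.
\end{Theorem}

No monotonicity or other regularity of $(a_j)$ is assumed. The criterion is exact for the class of processes with given octave variances; we do not claim that it is necessary for an individual process. The process $\tilde\xi$ depends on $\theta$.

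Let us explain where the entropy comes from. As a function of $\tau$, the contribution of the $j$-th octave to $E\|S_n\|^2/n$ is a local average over windows of length about $1/(n2^j)$. For $n=2^m$ the total therefore resembles
\begin{equation}\label{model}
\sum_jA_{m+j}\,g_j,\qquad g_j\ge0,\qquad\int_0^1g_j\le a_j,
\end{equation}
where $A_lg(y)$ is the mean of $g$ over the dyadic interval of length $2^{-l}$ containing $y\in[0,1)$. One can bound each term by its own supremum over $m$ and add up the weak type estimates, as in \citet{sw}. This leads to Assumption~\ref{ass2}. The bound looks wasteful, because in \eqref{model} a single $m$ has to serve all octaves. We show that, wherever the relevant octaves are situated, enough of the terms can be made to peak at the same $m$ that only a constant factor is lost. A Diophantine argument then realizes \eqref{model} by a spectral density.

\section{Examples}\label{se:examples}

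Assumption~\ref{ass2} can be checked from the variogram $v(h)=E|\xi(h)-\xi(0)|^2$.

\begin{Lemma}\label{le:suff}
Under Assumption~\ref{ass}, each of the following conditions implies the next:
$$
\text{\rm(i)}\ \int_0^{1/2}\frac{v(h)\,dh}{h\log(1/h)}<\infty;\qquad\text{\rm(ii)}\ \sum_{j\ge1}a_j\log j<\infty;\qquad\text{\rm(iii)}\ \text{Assumption~\ref{ass2}}.
$$
\end{Lemma}

\begin{proof}
We have $v(h)=2\int(1-\cos h\lambda)f(\lambda)d\lambda$. If $\lambda\in O_j$ and $1\le i\le j-3$, the mean of $1-\cos h\lambda$ over $h\in[2^{-i-1},2^{-i}]$ is at least $1/2$. Hence the integral in (i) is at least $c\sum_ja_j\sum_{i=1}^{j-3}1/i$, which gives (ii). For $j\ge2$, distinguishing $a_j\ge j^{-2}$ from $a_j<j^{-2}$ shows that $a_j\log^+(1/a_j)\le2(a_j+j^{-2})\log j$.
\end{proof}

\noindent\emph{Example 1: Epoch folding.}\medskip

\noindent For $\theta=0$ the statistic $\|S_n^\circ\|^2/n$ measures how far the folded profile is from a constant. Suppose that Assumption~\ref{ass} holds and that $v(h)=O((\log\log(1/h))^{-1-\varepsilon})$ as $h\to0$, for some $\varepsilon>0$. By Lemma~\ref{le:suff} and Theorem~\ref{main}, for almost every trial period $\tau$,
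$$
\frac1n\|S_n^\circ\|^2\stackrel{d}{\longrightarrow}\frac{2\pi}{\tau}\sum_{k\ge1}f\Big(\frac{2\pi k}{\tau}\Big)\chi_k^2,
$$
where the $\chi^2_k$ are independent chi-square variables with two degrees of freedom. The noise may be nonlinear and have long memory.\bigskip

\noindent\emph{Example 2: The borderline.}\medskip

\noindent Let $\xi$ be Gaussian with $f(\lambda)=(x\log x)^{-1}(\log\log x)^{-\beta}$, where $x=|\lambda|+16$ and $\beta>1$. Then \eqref{krein} holds and $a_j$ is of order $1/(j\log^\beta j)$, so Assumption~\ref{ass2} holds exactly for $\beta>2$. For $\beta=2$, Theorem~\ref{main2} gives a counterexample whose spectral density satisfies $\int\tilde f(\lambda)(\log\log x)^{p}d\lambda<\infty$ for all $p<1$. By Lemma~\ref{le:suff}, the same condition with $p=1$ implies Assumption~\ref{ass2}.\bigskip

\noindent\emph{Example 3: Sampling at a fixed step.}\medskip

\noindent The same criterion governs the scalar series $(\xi(\tau t)\colon t\in\mathbb{Z})$.

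\begin{Theorem}\label{main3}
Fix $\theta\in(0,\pi]$. Under Assumptions~\ref{ass} and~\ref{ass2}, for almost every $\tau>0$,
$$
\frac1{\sqrt n}\sum_{t=0}^{n-1}\xi(\tau t)e^{-\ii t\theta}
$$
converges in distribution to a centered normal variable with variance $\sum_k\sigma_k^2$. The limit is circularly symmetric if $\theta<\pi$ and real if $\theta=\pi$. For the process $\tilde\xi$ of Theorem~\ref{main2}, the corresponding sequence is not bounded in probability for any $\tau>0$.
\end{Theorem}

\section{Proofs}\label{se:proofs}

Throughout, $\theta\in[0,\pi]$ is fixed and Assumption~\ref{ass} is in force. We write $|\cdot|$ for the Lebesgue measure of a set and $\#$ for its cardinality.

\subsection{Convergence of the coefficients}

Let $I_T(\lambda)=T^{-1/2}\int_0^T\xi(s)e^{-\ii\lambda s}ds$ and let $F_T(x)=2\sin^2(Tx/2)/(\pi Tx^2)$ be the Fej\'er kernel on $\mathbb{R}$. Since $e^{-\ii t\theta}=e^{-\ii tc_k}$ for integer $t$,
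\begin{equation}\label{coef}
\frac{\langle S_n,e_k\rangle}{\sqrt n}=\frac{1}{\sqrt\tau}\,I_{n\tau}\Big(\frac{c_k}\tau\Big),\qquad E|I_T(\lambda)|^2=2\pi(F_T*f)(\lambda).
\end{equation}
The next proof combines the Fej\'er--Lebesgue theorem with a martingale approximation, following \citet{pw} and \citet{cc}.

\begin{Proposition}\label{prop1}
For almost every $\tau$, any finitely many of the variables $\langle S_n,e_k\rangle/\sqrt n$, $k\in\mathbb{K}$, converge jointly in distribution to the $\sigma_kN_k$, and their second moments converge.
\end{Proposition}

\begin{proof}
For $r\in\mathbb{N}$ let $\zeta_r(s)=E[\xi(0)|\mathcal{G}_{-r}]\circ\varphi_s$ and $\eta_r=\xi-\zeta_r$. The process $\zeta_r$ is adapted and orthogonal to $L^2(\mathcal{G}_{-\infty})$, so it has a spectral density $h_r$. By reverse martingale convergence $\int h_r\to0$. We restrict $r$ to a subsequence along which $h_r\to0$ a.e. For almost every $\tau$ the following hold.
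\begin{description}
\item[(a)] All $\pm c_k/\tau$, $k\in\mathbb{K}$, are Lebesgue points of $f$ and of every $h_r$, and $h_r\to0$ at these points.
\item[(b)] The map $\varphi_\tau$ has no non-constant eigenfunction with eigenvalue $1$ or $e^{2\ii\theta}$.
\end{description}
Indeed, if (b) fails, the spectral theorem shows that the flow has an eigenfrequency $\alpha$ on the centered functions with $\tau\alpha\in\{0,2\theta\}+2\pi\mathbb{Z}$. There are countably many eigenfrequencies, all non-zero by ergodicity. So (b) excludes only countably many $\tau$.

Fix $\tau$ with (a) and (b). At a Lebesgue point, $E|I_T(\lambda)|^2\to2\pi f(\lambda)$. At two distinct Lebesgue points, $EI_T(\lambda)\overline{I_T(\lambda')}\to0$. To see this, split the spectral integral at $(\lambda+\lambda')/2$ and apply the Cauchy--Schwarz inequality on each half-line: one factor is $O(T^{-1/2})$ and the other is bounded. Since $\overline{I_T(\lambda)}=I_T(-\lambda)$, all second moments of the real and imaginary parts have the required limits.

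By the Cram\'er--Wold device it remains to show that $L_n=\mathrm{Re}\langle S_n,z\rangle/\sqrt n$ is asymptotically normal with variance $\lim EL_n^2$, whenever $z$ is a finite linear combination of the $e_k$, $k\in\mathbb{K}$. Define $L_n^{(r)}$ in the same way from $\eta_r$. By (a) and \eqref{coef}, applied to $\zeta_r$,
\begin{equation}\label{approx}
\lim_r\limsup_nE\big(L_n-L_n^{(r)}\big)^2=0.
\end{equation}
We have $\sqrt nL_n^{(r)}=\mathrm{Re}\sum_{t=0}^{n-1}Y_te^{-\ii t\theta}$, where $Y_t=\int_0^1\eta_r(\tau(t+u))\overline{z(u)}du$. This variable is $\mathcal{G}_{\tau(t+1)}$-measurable and $E[Y_t|\mathcal{G}_{\tau t-r}]=0$. Let $\mathcal{P}_l=E[\,\cdot\,|\mathcal{G}_{\tau(l+1)}]-E[\,\cdot\,|\mathcal{G}_{\tau l}]$ and take an integer $q\ge r/\tau$. Then $Y_t=\sum_{h=0}^q\mathcal{P}_{t-h}Y_t$. Hence, up to an error which is bounded in $L^2$ as $n\to\infty$, $\sqrt nL_n^{(r)}$ equals
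$$
\sum_{l=0}^{n-1}\mathrm{Re}\big(D_le^{-\ii l\theta}\big),\qquad D_l=\sum_{h=0}^q\mathcal{P}_l(Y_{l+h})e^{-\ii h\theta}.
$$
The $D_l$ are stationary square integrable martingale differences, so the Lindeberg condition holds. Moreover,
$$
\frac1n\sum_{l=0}^{n-1}\big(\mathrm{Re}\,D_le^{-\ii l\theta}\big)^2=\frac1{2n}\sum_{l=0}^{n-1}|D_l|^2+\frac1{2n}\mathrm{Re}\sum_{l=0}^{n-1}D_l^2e^{-2\ii l\theta}
$$
converges in $L^1$ to a constant, by (b) and the mean ergodic theorem. By the martingale CLT \citep[Theorem~3.2]{hh}, $L_n^{(r)}$ is asymptotically normal with variance $\lim_nE(L_n^{(r)})^2$. Now \eqref{approx} completes the proof.
\end{proof}

\subsection{Tightness and proof of Theorem~\ref{main}}

Since $F_{n\tau}(x)=\tau F_n(\tau x)$, relation \eqref{coef} shows that the $j$-th octave contributes
$$
V_{n,j}(\tau)=2\pi\int_{O_j}\sum_{k\in\mathbb{Z}}F_n(\tau\lambda-c_k)f(\lambda)d\lambda
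$$
to $E\|S_n\|^2/n$. Put $V_j^*=\sup_nV_{n,j}$.

\begin{Lemma}\label{le:weak}
For every interval $Q=(q,q+1]$ with $q\ge0$, and all $n,j$ and $x>0$,
$$
\int_QV_{n,j}(\tau)d\tau\le Ca_j,\qquad|\{\tau\in Q\colon V_j^*(\tau)>x\}|\le Ca_j/x.
$$
Under Assumption~\ref{ass2}, $\sum_jV_j^*(\tau)<\infty$ for almost every $\tau$.
\end{Lemma}

\begin{proof}
The measure $\mu_j=2^{-j}\int_{O_j}\sum_k\delta_{c_k/\lambda}\,f(\lambda)d\lambda$ gives mass at most $2a_j$ to any interval of length one. We have $2\pi F_n(x)\le5n/(1+n^2x^2)$, and $|\tau\lambda-c_k|\ge2^j|\tau-c_k/\lambda|$ on $O_j$. Therefore
$$
V_{n,j}(\tau)\le5\int\frac{n2^j}{1+(n2^j)^2(\tau-y)^2}\,\mu_j(dy).
$$
For $\tau\in Q$, the part of $\mu_j$ outside $[q-1,q+2]$ contributes at most $Ca_j$. The rest is a constant multiple of the Poisson integral of a measure of mass at most $6a_j$. The two estimates follow from Fubini's theorem and the Hardy--Littlewood maximal inequality. Integrating the second one gives $\int_Q\min(1,V_j^*)\le Ca_j(1+\log^+(1/a_j))$, which is summable under Assumption~\ref{ass2}.
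\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $R_{n,K}=n^{-1}\sum_{|k|>K}E|\langle S_n,e_k\rangle|^2$ and $R_K=\sum_{|k|>K}\sigma_k^2$. Suppose that $K\ge\tau2^{j_0}$. For $|k|>K$ and $|\lambda|<2^{j_0}$ we have $|\tau\lambda-c_k|\ge|k|$, and so $2\pi F_n(\tau\lambda-c_k)\le4/(nk^2)$. Hence
\begin{equation}\label{tail}
R_{n,K}(\tau)\le\frac CnE\xi(0)^2+\sum_{j\ge j_0}V_{n,j}(\tau).
\end{equation}
By Proposition~\ref{prop1}, Fatou's lemma and Lemma~\ref{le:weak}, for $K\ge(q+1)2^{j_0}$,
\begin{equation}\label{tailint}
\int_QR_K\le\limsup_n\int_QR_{n,K}\le C\sum_{j\ge j_0}a_j.
\end{equation}
Together with Proposition~\ref{prop1} this proves {\bf (I)}.

Let $\Delta_{n,K}$ be the analogue of $\Delta_n$ for the projections onto the span of $(e_k\colon|k|\le K)$. It is bounded, tends to zero a.e.\ as $n\to\infty$, and
$$
\Delta_n\le\Delta_{n,K}+R_{n,K}^{1/2}+R_K^{1/2}.
$$
Integrating over $Q$ and using \eqref{tailint} gives $\int_Q\Delta_n\to0$, hence {\bf (II)}. Under Assumption~\ref{ass2}, relation \eqref{tail} and Lemma~\ref{le:weak} give $\lim_K\limsup_nR_{n,K}=0$ a.e. This proves both assertions of {\bf (III)}.
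\end{proof}

\subsection{Separated configurations}

The octaves which carry the entropy can be placed arbitrarily. We first show that every finite set of integers has a large subset made of well separated clusters. The statement is in the spirit of the metric Ramsey theorems of \citet{bbm}, but we need a separation which grows rapidly with the number of clusters.

A \emph{configuration of rank $0$} is a set consisting of one non-negative integer. Let $s\ge1$ be an integer and $b=2^s$, and let $J_1,\ldots,J_b$ be configurations of rank $\gamma$ with minima $\alpha_1<\cdots<\alpha_b$. If for some integer $w\ge1$
\begin{equation}\label{sep}
\mathrm{diam}\,J_i<w\quad(i\le b),\qquad\alpha_{i+1}-\alpha_i\ge2w(s+1)^b\quad(i<b),
\end{equation}
then their union is a \emph{configuration of rank $\gamma+s$}. Discarding half of the clusters lowers the rank by one. Thus a configuration contains configurations of all smaller ranks.

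\begin{Lemma}\label{le:ramsey}
Let $J\subset\mathbb{N}_0$ be finite and non-empty, and let $\gamma$ be the largest rank of a configuration contained in $J$. Then $\#J\le C^{\gamma+1}$.
\end{Lemma}

\begin{proof}
An \emph{$l$-cell} is an interval $[i2^l,(i+1)2^l)$, $i\in\mathbb{N}_0$, which meets $J$. The rank of an interval $D$ meeting $J$ is the largest rank of a configuration in $J\cap D$. For $s\ge1$ we have the following fact.
\begin{description}
\item[(F)] An interval of rank less than $r+s$ contains fewer than $2^{s+1}$ of those $(l+4^s)$-cells which contain an $l$-cell of rank at least $r$.
\end{description}
Otherwise, take every second one of $2^{s+1}$ such cells, and choose in each a configuration of rank $r$ and diameter less than $w=2^l$. Since $2^{4^s}\ge2(s+1)^{2^s}$, condition \eqref{sep} holds, and we obtain rank $r+s$.

We now assign a signature to each $j\in J$. The rank of the $l$-cell of $j$ is non-decreasing in $l$, starts at $0$ and eventually equals $\gamma$. For $0\le r\le\gamma$ let $l_r$ be the first $l$ at which it is at least $r$, and put $l_{\gamma+1}=\infty$. Define
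$$
u_r=\sup\{s\ge1\colon l_r+4^s<l_{r+1}\},\qquad\sup\emptyset=0,
$$
where $s$ runs through the integers. Then $u_\gamma=\infty$, and $l_{r+1}-l_r\le4^{u_r+1}$ for $r<\gamma$.

Start with $r_0=0$. If $r_i+u_{r_i}>\gamma$, stop and put $p=i$ and $s_p=\gamma+1-r_p$. Otherwise put $s_i=u_{r_i}$ and let $r_{i+1}$ be the least $r>r_i$ for which $r\ge r_i+s_i$ or $u_r>2s_i$. Note that $r_{i+1}\le\gamma$, so $p\le\gamma$. The \emph{signature} of $j$ is $(r_i,s_i,l_{r_i})_{0\le i\le p}$.

\emph{The number of signatures.} For $i<p-1$ we have $s_i\le r_{i+1}-r_i$ or $s_i<s_{i+1}/2$. If $p\ge1$, then also $s_{p-1}\le\gamma-r_{p-1}$. Summing gives $\sum_{i<p}s_i\le\gamma+\frac12\sum_{i<p}s_i$, whence
\begin{equation}\label{sums}
\sum_{i\le p}(s_i+1)\le4\gamma+2.
\end{equation}
So there are at most $2^\gamma2^{4\gamma+2}$ possibilities for $(r_i,s_i)_{i\le p}$. For $i<p$ we have $r_{i+1}-r_i\le\max(s_i,1)$, and $u_r\le2s_i$ for $r_i\le r<r_{i+1}$. Hence
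\begin{equation}\label{incr}
0\le l_{r_{i+1}}-l_{r_i}\le(s_i+1)4^{2s_i+1}.
\end{equation}
As $l_0=0$, relations \eqref{sums} and \eqref{incr} leave at most $C^{\gamma+1}$ signatures.

\emph{The number of points with a given signature.} We determine the $l_{r_i}$-cell of $j$ successively for $i=p,p-1,\ldots,0$. The last of these cells determines $j$. If $s_i=0$, then $i<p$ and \eqref{incr} leaves at most $16$ choices at step $i$.

Suppose that $s_i\ge1$. For $i=p$ let $D=[0,\infty)$. For $i<p$ let $D$ be the $(l_{r_{i+1}}-1)$-cell of $j$, for which there are at most two choices. In both cases $D$ has rank less than $r_i+s_i$. Since $l_{r_i}+4^{s_i}<l_{r_i+1}$, the $(l_{r_i}+4^{s_i})$-cell of $j$ lies in $D$ and has rank exactly $r_i$. By (F) there are fewer than $2^{s_i+1}$ choices for it. By (F) with $s=1$ there are then fewer than four choices for the $(l_{r_i}+4)$-cell, and finally at most $16$ for the $l_{r_i}$-cell.

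Thus step $i$ allows at most $2^{s_i+8}$ choices. By \eqref{sums} the product of these numbers is at most $C^{\gamma+1}$.
\end{proof}

\subsection{Simultaneous peaks}

We regard $[0,1)$ as a probability space and let $\varepsilon_1,\varepsilon_2,\ldots$ be the binary digits of $y\in[0,1)$. The operator $A_l$ in \eqref{model} is the conditional expectation given the first $l$ digits. In the next lemma the clusters of a configuration play successive St.\ Petersburg games. The games are timed so that one value of $m$ catches every loser just before its loss.

\begin{Lemma}\label{le:game}
Let $J$ be a configuration of rank $\gamma$ and diameter $d$. There are functions $\sj\colon[0,1)\to J$ and $\sm\colon[0,1)\to\{0,\ldots,d\}$, depending only on the digits $\varepsilon_l$ with $\min J<l\le\min J+2d$, such that
$$
G(y)=\sum_{j\in J}\big(A_{\sm(y)+j}1_{\{\sj=j\}}\big)(y)
$$
satisfies $\int_0^1\min(G,\gamma)\ge\gamma/12$. In particular, $|\{G\ge\gamma/24\}|\ge1/24$.
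\end{Lemma}

\begin{proof}
For rank $0$ take $\sj$ constant and $\sm=0$. Now let $J=J_1\cup\cdots\cup J_b$ be as in \eqref{sep}, of rank $\gamma+s$, and suppose that $\sj_i,\sm_i,G_i$ have been constructed for $J_i$. Put $w_i=2w(s+1)^{b-i}$ for $0\le i\le b$, so that
\begin{equation}\label{radix}
s\sum_{k=i+1}^bw_k=w_i-2w,\qquad w_0\le\alpha_{i+1}-\alpha_i\le d\quad(1\le i<b).
\end{equation}
The first identity holds for all $0\le i\le b$.

Set $m_0=0$ and play rounds $i=1,\ldots,b-1$ until one of them is won. In round $i$, read the digits at the positions $\alpha_i+m_{i-1}+rw_i$, $r=1,\ldots,s$, stopping at the first zero. Let $\rho_i\in\{0,\ldots,s\}$ be the number of ones read, and put $m_i=m_{i-1}+\rho_iw_i$. The round is won if $\rho_i=s$, and then we set $\kappa=i$. If all $b-1$ rounds are lost, set $\kappa=b$ and $m_b=m_{b-1}$. With $y'=2^{m_\kappa}y\bmod1$, define
$$
\sj(y)=\sj_\kappa(y'),\qquad\sm(y)=m_\kappa+\sm_\kappa(y').
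$$

By \eqref{radix}, round $i$ reads positions in $(\alpha_i,\alpha_i+w_0)$. Hence digits are read in increasing order, each position is determined by the digits read before it, and the digits read are independent fair bits. The functions $\sj_\kappa(y')$ and $\sm_\kappa(y')$ use positions in $(\alpha_\kappa+m_\kappa,\alpha_\kappa+m_\kappa+2w)$. These come after all positions read in the rounds, and before $\alpha_\kappa+w_0$. Also $\sm<w_0$. So $\sj$ and $\sm$ have the required range and dependence.

We compute $G$. For $j\in J_\kappa$, all rounds have been completed by position $\sm+j$. These $j$ contribute $G_\kappa(y')$ in total. For $j\in J_i$ with $i<\kappa$, relation \eqref{radix} gives
$$
\alpha_i+m_i\le\sm+j<\alpha_i+m_i+w_i.
$$
The first $\sm+j$ digits therefore show that the rounds before round $i$ were lost and that round $i$ has begun with $\rho_i$ ones. They do not include the next digit of that round. Consequently
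$$
\big(A_{\sm(y)+j}1_{\{\sj=j\}}\big)(y)=2^{\rho_i-s}\,|\{\sj_i=j\}|.
$$
Summing over $j$, we find
$$
G=G_0+G_\kappa(y'),\qquad G_0=\sum_{i<\kappa}2^{\rho_i-s}.
$$

The event $\{\kappa=b\}$ has probability $(1-1/b)^{b-1}\ge1/3$. Given this event, $\rho_1,\ldots,\rho_{b-1}$ are independent and take the value $r\in\{0,\ldots,s-1\}$ with probability $2^{-r-1}b/(b-1)$. So $G_0$ has conditional mean $s/2$ and conditional variance at most $1/2$. Using $\min(x,s)\ge x-x^2/(4s)$, we get
$$
\int_0^1\min(G_0,s)\ge\frac13\Big(\frac s2-\frac{s^2/4+1/2}{4s}\Big)\ge\frac s{12}.
$$
Given the outcome of the rounds, $\min(G_\kappa(y'),\gamma)$ has mean at least $\gamma/12$. Since $\min(G,\gamma+s)\ge\min(G_0,s)+\min(G_\kappa(y'),\gamma)$, the induction is complete. The last assertion is trivial for $\gamma=0$, and otherwise follows from $\int\min(G,\gamma)\le\gamma/24+\gamma|\{G\ge\gamma/24\}|$.
\end{proof}

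\begin{Proposition}\label{prop2}
Suppose that Assumption~\ref{ass2} fails. Then there are step functions $g_{r,j}\ge0$ on $[0,1)$ and integers $M_r$, for $r\ge1$ and $j\ge0$, such that
\begin{description}
\item[(a)] for each $r$ only finitely many $g_{r,j}$ are non-zero, and these have $2^j\ge100r$;
\item[(b)] $\sum_r\int_0^1g_{r,j}\le a_j$ for all $j$;
\item[(c)] $\max_{0\le m\le M_r}\sum_jA_{m+j}g_{r,j}\ge r$ outside a set of measure at most $2^{-r}$.
\end{description}
\end{Proposition}

\begin{proof}
Let $\mathcal{J}_q=\{j\colon2^{-q-1}<a_j\le2^{-q}\}$ and $n_q=\#\mathcal{J}_q<\infty$. Then $\sum_{q\ge1}q2^{-q}n_q=\infty$, and the sum still diverges when restricted to large $q$ with $n_q\ge2^{q/2}$. For such $q$, Lemma~\ref{le:ramsey} shows that any subset of $\mathcal{J}_q$ with at least $n_q/2$ points contains a configuration of rank at least $cq\ge1$.

Give each point of $\mathcal{J}_q$ the budget $2^{-q-1}$. As long as at least $n_q/2$ points have a positive budget, choose such a configuration among them. Let $\pi$ be the law of its function $\sj$ from Lemma~\ref{le:game}, and subtract from the budgets the largest multiple $\beta\pi$ which leaves them non-negative. Every step exhausts a point, so the procedure stops. By then the multipliers $\beta$ add up to at least $n_q2^{-q-2}$.

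Collecting the steps for all $q$, we obtain configurations $J_i$ with ranks $\gamma_i\ge1$, functions $\sj_i,\sm_i,G_i$, laws $\pi_i$ and weights $\beta_i>0$ such that
$$
\sum_i\beta_i\pi_i(j)\le a_j,\qquad\sum_i\beta_i\gamma_i=\infty,\qquad\min J_i\to\infty.
$$
We may assume that each $\beta_i\gamma_i$ belongs to $\{1,\frac12,\frac14,\ldots\}$. To arrange this, split each term into finitely many equal ones and lower the weights by a factor of at most two.

Treat $r=1,2,\ldots$ in turn. Let $L\ge24r$ be a power of two and write $\beta_i\gamma_i/L=2^{-t_i}$. Choose a finite set $\mathcal{I}$ of indices not used before, with $2^{\min J_i}\ge100r$ for $i\in\mathcal{I}$ and $\sum_{i\in\mathcal{I}}2^{-t_i}\ge24r$. Choose integers $o_i\ge t_i$ such that the intervals $(o_i-t_i,o_i+2\max J_i]$, $i\in\mathcal{I}$, are disjoint. Let $B_i$ be the event that all digits with positions in $(o_i-t_i,o_i]$ equal one. With $y_i=2^{o_i}y\bmod1$, put
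$$
g_{r,j}(y)=\sum_{i\in\mathcal{I}}\frac L{\gamma_i}\,1_{B_i}(y)\,1_{\{\sj_i=j\}}(y_i),\qquad M_r=\max_{i\in\mathcal{I}}(o_i+\max J_i).
$$
Then (a) holds, and $\int g_{r,j}=\sum_{i\in\mathcal{I}}\beta_i\pi_i(j)$ gives (b). On the event $B_i\cap\{G_i(y_i)\ge\gamma_i/24\}$, the choice $m=o_i+\sm_i(y_i)$ yields
$$
\sum_jA_{m+j}g_{r,j}(y)\ge\frac L{\gamma_i}G_i(y_i)\ge r.
$$
These events depend on disjoint sets of digits and have probabilities at least $2^{-t_i}/24$. The probability that none of them occurs is at most $e^{-r}$, which proves (c).
\end{proof}

\subsection{Proofs of Theorems~\ref{main2} and~\ref{main3}}

One obstacle remains. The $j$-th octave contains on the order of $\tau2^j$ of the frequencies $c_k/\tau$, and they must all see the same average of $g_{r,j}$. We achieve this by making the density periodic in $\log\lambda$ on each octave, with a period which nearly divides all the relevant numbers $\log c_k$. Simultaneous approximation of logarithms was used in a related way by \citet{bm} for the series $\sum_kf(kx)$.

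\begin{proof}[Proof of Theorem~\ref{main2}]
For integrable $\psi\ge0$ put
$$
\Gamma_n(\psi,\tau)=\frac{2\pi}\tau\sum_{k\ge1}(F_{n\tau}*\psi)\Big(\frac{c_k}\tau\Big).
$$
By \eqref{coef}, any process whose spectral density is at least $\psi$ has $E\|S_n^\circ\|^2/n\ge\Gamma_n(\psi,\tau)$.

\emph{Step 1: a fixed $r$.} Extend the functions $g_{r,j}$ of Proposition~\ref{prop2} with period one, and let $j^*$ be the largest $j$ with $g_{r,j}\neq0$. By Dirichlet's theorem on simultaneous approximation there is an integer $\nu\ge8r$ with
\begin{equation}\label{dir}
\mathrm{dist}(\nu\log c_k,\mathbb{Z})\le2^{-M_r-j^*}\qquad\text{for }1\le k\le r2^{j^*+1}.
\end{equation}
Let $\psi_r(\lambda)=g_{r,j}(\nu\log\lambda)/\lambda$ for $2^j\le\lambda<2^{j+1}$, $j\ge0$, and $\psi_r(\lambda)=0$ for $\lambda<1$. The substitution $x=\nu\log\lambda$ gives
\begin{equation}\label{mass}
\int_{2^j}^{2^{j+1}}\psi_r\le\Big(\log2+\frac1\nu\Big)\int_0^1g_{r,j}\le\int_0^1g_{r,j}.
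\end{equation}

Let $\tau\in[1/r,r]$, $y=-\nu\log\tau\bmod1$ and $0\le m\le M_r$. Since $\nu\ge8r$, we can choose $n$ with $T=n\tau\in[\nu2^{m-3},\nu2^{m-2}]$, and then $T\ge1$. Consider $j$ with $g_{r,j}\ne0$. As $2^j\ge100r$, there are at least $\tau2^j/(4\pi)$ indices $k$ with $c_k/\tau\in[2^j+1,2^{j+1}-1]$, and all of them are covered by \eqref{dir}.

For such $k$, the window $|\lambda-c_k/\tau|\le1/T$ lies in $[2^j,2^{j+1}]$. Its image under $\lambda\mapsto\nu\log\lambda$ contains the interval with center $\nu\log c_k-\nu\log\tau$ and radius $\nu2^{-j-1}/T\ge2^{1-m-j}$. By \eqref{dir}, this interval contains an integer translate of the dyadic interval of length $2^{-m-j}$ containing $y$. Since $F_T\ge T/7$ on $[-1/T,1/T]$, it follows that
$$
(F_T*\psi_r)\Big(\frac{c_k}\tau\Big)\ge\frac T{7\nu}\,2^{-m-j}A_{m+j}g_{r,j}(y)\ge\frac{2^{-j}}{56}A_{m+j}g_{r,j}(y).
$$
Summing over $k$ and $j$ gives
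$$
\Gamma_n(\psi_r,\tau)\ge\frac1{112}\sum_jA_{m+j}g_{r,j}(y).
$$
By Proposition~\ref{prop2}(c), $\sup_n\Gamma_n(\psi_r,\tau)\ge r/112$ for all $\tau\in[1/r,r]$ outside a set whose measure with respect to $d\tau/\tau$ is at most $(2\log r+1)2^{-r}$.

\emph{Step 2: every $\tau$.} Let $f_1=\sum_r\psi_r$. By \eqref{mass} and Proposition~\ref{prop2}(b), $\int_{O_j}f_1\le a_j$. By the Borel--Cantelli lemma, $\sup_n\Gamma_n(f_1,\tau)=\infty$ for all $\tau$ outside a null set $\mathcal{N}$.

Since all $a_j$ are positive, there are open sets $U_r\subset(0,\infty)$ containing the null set $\{c_1/\tau\colon\tau\in\mathcal{N}\}$ such that $|U_r|\le2^{-r}$ and $|U_r\cap O_j|\le2^{-r}a_j$ for all $j$. The function $f_2=\sum_{r\ge1}1_{U_r}$ is integrable and $\int_{O_j}f_2\le a_j$. As $F_T*1_{U_r}\to1$ on $U_r$, we have $\Gamma_n(f_2,\tau)\to\infty$ for every $\tau\in\mathcal{N}$.

\emph{Step 3: the process.} Put
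$$
\tilde f(\lambda)=\tfrac12f(\lambda)+\tfrac18(f_1+f_2)(|\lambda|)+\sum_{j\ge0}d_j1_{O_j}(\lambda).
$$
The first two terms have total mass at most $a_j$ on $O_j$, so we can choose $d_j\ge0$ with $\int_{O_j}\tilde f=a_j$. The function $\tilde f$ is even and integrable, and it satisfies \eqref{krein} because $\tilde f\ge f/2$. Let $\tilde\xi$ be a measurable centered stationary Gaussian process with this spectral density. It satisfies Assumption~\ref{ass}, and by Step~2, $\sup_nE\|\tilde S_n^\circ\|^2/n=\infty$ for every $\tau$.

A centered Gaussian element $Y$ of a Hilbert space satisfies $E\|Y\|^4\le3(E\|Y\|^2)^2$. By the Paley--Zygmund inequality, $P(\|Y\|^2\ge\frac12E\|Y\|^2)\ge1/12$. Hence $\|\tilde S_n^\circ\|/\sqrt n$ is not bounded in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
By stationarity, the sum in the theorem has the same law as $S_n(u)/\sqrt n$ for each $u\in[0,1]$. In particular its variance is $E\|S_n\|^2/n$. The assertion about $\tilde\xi$ now follows as in the last paragraph of the preceding proof.

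For the CLT take $u=1/2$, and take $\tau$ such that Theorem~\ref{main}{\bf (I)} applies and $\sum_jV_j^*(\tau)<\infty$. The spectral representation gives
$$
\frac1nE\Big|S_n(\tfrac12)-\sum_{|k|\le K}\langle S_n,e_k\rangle e_k(\tfrac12)\Big|^2=\int\Phi_n(\tau\lambda)\,|1-h_K(\tau\lambda)|^2f(\lambda)d\lambda,
$$
where
$$
\Phi_n(x)=\frac{\sin^2(n(x-\theta)/2)}{n\sin^2((x-\theta)/2)}=2\pi\sum_kF_n(x-c_k),\qquad h_K(x)=\sum_{|k|\le K}\frac{\sin((x-c_k)/2)}{(x-c_k)/2}.
$$
On either side of $x$, the terms of $h_K(x)$ alternate in sign and decrease in modulus. Thus $|h_K|\le C$ uniformly in $K$, and the range $|\lambda|\ge2^{j_0}$ contributes at most $C\sum_{j\ge j_0}V_j^*(\tau)$ to the integral. The smooth function $1-h_K$ vanishes at $c_k$ for $|k|\le K$. So for fixed $K\ge\tau2^{j_0}$ the range $|\lambda|<2^{j_0}$ contributes $O(1/n)$. Letting $n\to\infty$ and then $K\to\infty$, we conclude that $S_n(1/2)/\sqrt n$ converges in distribution to $\sum_k\sigma_kN_ke_k(1/2)$, which has the stated law.
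\end{proof}

\end{document}
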